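\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\def\R{\mathbb R}
\DeclareMathOperator{\ri}{ri}

\title[Additive scoring rules that vindicate coherence]{Which continuous additive scoring rules vindicate coherence on a finite agenda?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Score forecasts of finitely many events by adding continuous, strictly monotone single-event scores. We find all such sums for which de Finetti's dominance theorem holds, on every logically connected list of events with at least three possible truth patterns. No differentiability is assumed. An improper sum can work exactly when, after some of the events are negated, they can all be false together and coherence survives doubling every credence, with a cap at $1$. Otherwise the dominance theorem is equivalent to strict propriety.
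\end{abstract}
\sloppy

\maketitle

By a \emph{single-event rule} we mean a pair $(T,F)$ of continuous functions from $[0,1]$ to $[-\infty,\infty)$, with $T$ strictly increasing and $F$ strictly decreasing. They give the accuracy of a credence in a truth and in a falsehood. The rule has \emph{response} $f$ if, for each $p\in[0,1]$, the expected score
$$
	pT(x)+(1-p)F(x)
$$
has the unique maximizer $x=f(p)$, where $0\cdot(-\infty)=0$. It is \emph{strictly proper} if it has the identity as its response, and \emph{improper} if for some $p$ the maximum is not attained at $x=p$.

An \emph{agenda} is a list of events $A_1,\dots,A_m$, none impossible or certain. Let $V\subseteq\{0,1\}^m$ be the set of their possible truth patterns. A forecast $x\in[0,1]^m$ is \emph{coherent} if it lies in the convex hull $\Pi$ of $V$. An \emph{additive rule} $S$ assigns a single-event rule $(T_k,F_k)$ to each event, and scores $x$ at $v\in V$ by
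$$
	S_v(x)=\sum_{v_k=1}T_k(x_k)+\sum_{v_k=0}F_k(x_k).
$$
A forecast $y\ne x$ \emph{dominates} $x$ if $S_v(y)\ge S_v(x)$ for all $v\in V$, and does so \emph{strictly} if all these inequalities are strict. Say that $S$ \emph{vindicates coherence} if no coherent forecast is dominated and every incoherent forecast is dominated by a coherent one.

De Finetti~\cite{dF} showed that the quadratic rule vindicates coherence. Predd et al.~\cite{Predd} showed that $S$ does so, on any agenda, whenever all the $(T_k,F_k)$ are strictly proper. Later work relaxed continuity and additivity while keeping propriety~\cite{SSK,Pettigrew,Nielsen,PrussDom}. But propriety already mentions probability, and the resulting argument for probabilism has been charged with circularity~\cite{Norton}. Joyce~\cite{Joyce}, working on partitions, replaced propriety with the premise that coherent forecasts are undominated. Lindley~\cite{Lindley} related undominated forecasts to probabilities for smooth rules that need not be proper, through a transformation built from $T'$ and $F'$. For smooth rules on a full algebra of events, this reduces the question of which rules vindicate coherence to Cauchy's functional equation. A general agenda, however, may impose only inequalities on the credences, and a general rule need not have Lindley's transformation.

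Pruss~\cite{Pruss} recently gave a derivative-free formula for the functions $F$ that make a given monotone $T$ proper. We ask instead which $F$ make the dominance theorem true. There can be more of them. For instance, if $A$ and $B$ are logically independent, then the improper rule
\begin{equation}\label{eq:example}
	T(x)=-(2-x)^2,\qquad F(x)=-x^2,
\end{equation}
used for each event, vindicates coherence on the agenda $A,B,A\cup B$. Yet no improper rule does so on three mutually exclusive events, even if they are not exhaustive.

The general answer needs a few terms. To \emph{negate} the $k$th event is to replace $A_k$ by its complement, $x_k$ by $1-x_k$, and $(T_k(x),F_k(x))$ by $(F_k(1-x),T_k(1-x))$. This has no effect on vindication or propriety. An agenda is \emph{connected} if it cannot be split into two nonempty logically independent parts, that is, if $V$ (equivalently, $\Pi$) is not a product over a partition of the coordinates. Every agenda splits into independent connected \emph{components}. It is an \emph{entailment agenda} if, after some events are negated, $V$ is the set of all solutions in $\{0,1\}^m$ of a list of inequalities $v_j\le v_k$. Finally, for $\pi\in\Pi$ and $t\ge1$, let $E_{\pi,t}(x)$ be $\pi+t(x-\pi)$ with each coordinate truncated to $[0,1]$. Call $\pi$ a \emph{pivot} if $E_{\pi,t}(\Pi)\subseteq\Pi$ for all $t\ge1$, so that exaggerating one's disagreement with $\pi$ never destroys coherence.

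\begin{thm}\label{thm:main}
Let $S$ be an additive rule, so that its single-event scores are continuous and strictly monotone, on a connected agenda with $|V|\ge3$.
\begin{enumerate}
\item[(a)] On an entailment agenda, with the required negations made, $S$ vindicates coherence if and only if all the $(T_k,F_k)$ have a response and these responses are equal.
\item[(b)] On any other such agenda, $S$ vindicates coherence if and only if there are $t\ge1$ and $\pi\in\Pi$, with $\pi$ a pivot if $t>1$, and real constants $C_k$, such that
\begin{equation}\label{eq:formula}
	F_k(x)=C_k-\frac{(x+\alpha_k)T_k(x)}{1-x+\beta_k}+\int_{1/2}^x\frac{t\,T_k(s)}{(1-s+\beta_k)^2}\,ds
\end{equation}
for all $k$ and $0<x<1$, where $\alpha_k=(t-1)\pi_k$ and $\beta_k=(t-1)(1-\pi_k)$.
\end{enumerate}
In both cases, if $S$ vindicates coherence, then every incoherent forecast is strictly dominated by a coherent one.
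\end{thm}

At $t=1$, equation \eqref{eq:formula} is the formula of~\cite{Pruss} and expresses strict propriety. So in (b) the only possible departure from propriety is an incentive to exaggerate, by one factor common to all the events, away from a pivot.

Call an agenda \emph{doubling} if, after some events are negated, $0\in V$ and the coordinatewise minimum $\min(2x,1)$ is coherent for every coherent $x$.

\begin{cor}\label{cor:doubling}
On an arbitrary agenda, if no component is doubling, then an additive rule vindicates coherence if and only if all its single-event rules are strictly proper. If some component is doubling, then coherence is vindicated by an additive rule that is improper on every event of that component.
\end{cor}

\begin{cor}\label{cor:three}
On a connected agenda containing three mutually exclusive events, an additive rule vindicates coherence if and only if all its single-event rules are strictly proper.
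\end{cor}

\begin{cor}\label{cor:same}
Let an agenda be connected and closed under complements. Some improper single-event rule, used for every event, vindicates coherence if and only if the agenda is an entailment agenda.
\end{cor}

The dependence on the agenda has a precedent in opinion pooling, where Dietrich and List~\cite{DL} determine which agendas force event-wise pooling to be linear. Here the main work is to show, from dominance alone, that the rules have responses at all. We make no claim about discontinuous or non-additive rules.

We start with the case where the responses exist. The argument adapts the projection argument of~\cite{Predd}.

\begin{lem}\label{lem:response}
Suppose each $(T_k,F_k)$ has a response $f_k$, and write $f(q)=(f_k(q_k))_k$. Then each $f_k$ is continuous, non-decreasing and onto $[0,1]$. No member of $f(\Pi)$ is dominated, and every other forecast is strictly dominated by a member of $f(\Pi)$. Hence $S$ vindicates coherence if and only if $f(\Pi)=\Pi$.
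\end{lem}

\begin{proof}
Let $G_k(p)$ be the maximal expected score for the $k$th rule. It is a finite supremum of affine functions, indexed by $x\in(0,1)$, so it is convex and lower semicontinuous on $[0,1]$, and hence continuous. The expected score is upper semicontinuous in $(p,x)$, so limits of maximizers are maximizers and $f_k$ is continuous. Adding the optimality inequalities at two values of $p$ shows that $f_k$ is non-decreasing, since $T_k-F_k$ is strictly increasing. Clearly $f_k(0)=0$ and $f_k(1)=1$.

For a probability vector $w$ on $V$, write $\bar w=\sum_v w_v v$. Then $f(\bar w)$ is the unique maximizer of $\sum_v w_vS_v$, so it is undominated. The maximum is $G(\bar w)=\sum_kG_k(\bar w_k)$.

Now let $x\notin f(\Pi)$ and $V_x=\{v:S_v(x)>-\infty\}$. If all $w_v$ are positive, then all scores of $f(\bar w)$ are finite, which settles the case $V_x=\varnothing$. Otherwise let $w$ minimize the continuous positive function
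$$
	\Delta(w)=G(\bar w)-\sum_v w_vS_v(x)
$$
over the probability vectors on $V_x$. For $v\in V_x$ and $0<\varepsilon<1$, put $w'=(1-\varepsilon)w+\varepsilon\delta_v$ and $y=f(\bar w')$. Then
$$
	\Delta(w)\le\Delta(w')\le(1-\varepsilon)\Delta(w)+\varepsilon\bigl(S_v(y)-S_v(x)\bigr).
$$
Thus $S_v(y)\ge S_v(x)+\Delta(w)$, and letting $\varepsilon\to0$ gives $S_v(f(\bar w))>S_v(x)$ on $V_x$. A small perturbation of $w$ that is positive on all of $V$ keeps these inequalities and makes the other scores finite.
\end{proof}

Next we describe $\Pi$. Let $H$ be its affine hull, let $\ri$ denote relative interior, and let $L$ be the space of vectors $a$ such that $a\cdot x$ is constant on $H$. A coordinate $k$ is \emph{free} if $a_k=0$ for all $a\in L$, and \emph{bound} otherwise. Thus $H$ is the product of a full coordinate space in the free coordinates and an affine space $H_0$ in the bound ones.

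A \emph{wall} is a facet of $\Pi$ on which no coordinate is constant. Each other facet is cut out by some $x_k=0$ or $x_k=1$. So $\Pi$ is defined within $H\cap[0,1]^m$ by one inequality for each wall. We write $a\cdot x\le b$ for the inequality of a wall $W$, and $a'\cdot x\le b'$ for that of a wall $W'$. On $\ri\Pi$ and on each $\ri W$, every coordinate has range exactly $(0,1)$.

The agenda is \emph{reduced} if no two of its events are equal or complementary. A wall is \emph{simple} if $x_j=x_k$ or $x_j=1-x_k$ holds on it for some $j\ne k$. These are the only affine relations possible between two nonconstant $\{0,1\}$-valued functions. So on a non-simple wall no two coordinates are affinely related. In a reduced agenda the same holds on $\Pi$, and the inequality of a simple wall can be taken to be
\begin{equation}\label{eq:simple}
	\pm(x_j-\tfrac12)\pm(x_k-\tfrac12)\le0.
\end{equation}

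\begin{lem}\label{lem:polytope}
\textup{(a)} Let $W,W'$ be walls and $k$ a coordinate. If $a'$ is a positive multiple of $a$ as a functional on the directions $d$ of $H$ with $d_k=0$, then $W=W'$.

\textup{(b)} If $(\frac12,\dots,\frac12)\in\Pi$ and $V$ is defined by forbidding values of pairs $(v_j,v_k)$, then the agenda is an entailment agenda.
\end{lem}

\begin{proof}
(a) After scaling, the difference of $a\cdot x-b$ and $a'\cdot x-b'$ is, on $H$, an affine function of $x_k$ alone. For $e=0,1$, both have maximum $0$ on $\Pi\cap\{x_k=e\}$, since each wall has a vertex there. So the difference vanishes.

(b) Write $(\frac12,\dots,\frac12)$ as a mixture of patterns, and negate events so that one pattern with positive weight is $0$. Then $(0,0)$ is never forbidden. If $(1,1)$ were forbidden for $(v_j,v_k)$, then $x_j+x_k\le1$ would hold on $\Pi$ with equality at the mixture, and hence with equality at $0$, which is absurd. So only $(1,0)$ and $(0,1)$ can be forbidden.
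\end{proof}

\emph{In Lemmas~\ref{lem:bound}--\ref{lem:affine}, the agenda is reduced and connected, $m\ge2$, and $S$ vindicates coherence.}

Let $u_k=T_k-F_k$, an increasing homeomorphism from $(0,1)$ onto an open interval, and define $\varphi_k$ on that interval by $\varphi_k(u_k(s))=-F_k(s)$. The expected score of $s$ at probability $p$ is $pu_k(s)-\varphi_k(u_k(s))$. So if $\varphi_k$ is strictly convex, then the $k$th rule has a response $f_k$, and for $0<s<1$ the set $f_k^{-1}(s)$ consists of the subgradients of $\varphi_k$ at $u_k(s)$.

The \emph{slope} of an interval $J=[r,s]\subset(0,1)$, with $r<s$, is
$$
	\sigma_k(J)=\frac{F_k(r)-F_k(s)}{u_k(s)-u_k(r)}\in(0,1).
$$
Thus $\varphi_k$ is Lipschitz. Let $D_k$ be the dense set of $s$ such that $\varphi_k$ is differentiable at $u_k(s)$, and let $P_k(s)$ be the derivative. Then $\sigma_k(J)$ is the average of $P_k$ over $J$ with respect to $du_k$. Call $x\in H$ \emph{regular} if $x_k\in D_k$ for all $k$, and then write $P(x)=(P_k(x_k))_k$.

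For $x,y\in(0,1)^m$, say that $y$ is obtained from $x$ by the \emph{move} $z$, where $z_k=u_k(y_k)-u_k(x_k)$. All sufficiently small moves are available, and
\begin{equation}\label{eq:move}
	S_v(y)-S_v(x)=z\cdot(v-\sigma),
\end{equation}
where $\sigma_k$ is the slope of the interval between $x_k$ and $y_k$, and is arbitrary if $x_k=y_k$. It follows that
\begin{equation}\label{eq:inside}
	P(x)\in\Pi\quad\text{for every regular }x\in\ri\Pi.
\end{equation}
For otherwise some $z$ has $z\cdot(v-P(x))>0$ for all $v\in V$, and a small move in the direction $z$ dominates $x$. This is Lindley's first-order condition.

We will use the following standard form of Pexider's equation. Let $g_k$, for $k\in I$, be bounded and measurable, with $|I|\ge3$. Suppose $\sum_I g_k(x_k)$ is almost everywhere constant near a point of a hyperplane $\sum_I a_kx_k=b$, with all $a_k\ne0$. Then near the coordinates of that point each $g_k$ is almost everywhere affine, with slope $\lambda a_k$ for a common $\lambda$. (Eliminate $x_l$ and take the mixed distributional derivative in two other variables to get $g_l''=0$.)

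\begin{lem}\label{lem:bound}
For each bound $k$, we have $D_k=(0,1)$, and $P_k$ is affine with positive slope. Together these affine functions map $H_0$ onto itself.
\end{lem}

\begin{proof}
The space $L$ is spanned by its nonzero vectors of minimal support. Let $a$ be one, with support $I$ and with $a\cdot x=b$ on $H$. As the agenda is reduced, $|I|\ge3$. Negating events, assume $a_k>0$ on $I$. By minimality, the projection $O$ of $\ri\Pi$ to $\R^I$ is open in the hyperplane $a\cdot x=b$. Apply \eqref{eq:move} to a small move $\tau a$ from a point of $\ri\Pi$. The score changes by $\tau(b-a\cdot\sigma)$ at every $v$, so
\begin{equation}\label{eq:circuit}
	\tau(a\cdot\sigma-b)>0\qquad(\tau\ne0).
\end{equation}

Let $P_k^+(s)$ and $P_k^-(s)$ be the upper and lower limits of $\sigma_k(J)$ as both endpoints of $J$ tend to $s$. Both are limits of values of $P_k$ at points tending to $s$. Fix $x\in O$ and $j\in I$. We can approach $x$ within $O$ by choosing the coordinates other than $j$ at will. Choose them in the sets $D_k$, with $P_k$ tending to $P_k^+(x_k)$, and at each stage let $\tau\to0-$ in \eqref{eq:circuit}. Then do the same with $P_k^-$ and $\tau\to0+$. This gives
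$$
	a_jP_j^-(x_j)+\sum_{k\ne j}a_kP_k^+(x_k)\le b\le a_jP_j^+(x_j)+\sum_{k\ne j}a_kP_k^-(x_k).
$$
So each of the nonnegative numbers $a_k(P_k^+(x_k)-P_k^-(x_k))$, for $k\in I$, is at least the sum of the others. There are at least three, so all are zero.

Thus $\varphi_k$ is continuously differentiable for $k\in I$, and $\sum_Ia_kP_k(x_k)=b$ on $O$. By Pexider's equation these $P_k$ are locally, and hence globally, affine with a common slope $\lambda$. If $\lambda\le0$, then the $\varphi_k$ are concave, contrary to \eqref{eq:circuit}. Finally, the identity on $O$ extends to the whole hyperplane. So the $P_k$ map $H_0$ injectively into, and therefore onto, itself.
\end{proof}

The free coordinates satisfy no equations, and to control them we must use the domination of incoherent forecasts. A \emph{box} is a set $R\subset H\cap(0,1)^m$ that is a product of nondegenerate compact intervals $J_k$, one for each free $k$, with a single point $\xi\in H_0$. Define $q(R)\in H\cap(0,1)^m$ by $q_k(R)=\sigma_k(J_k)$ for free $k$ and $q_k(R)=P_k(\xi_k)$ for bound $k$.

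\begin{lem}\label{lem:box}
\textup{(a)} If a box $R$ lies in $\ri\Pi$, then $q(R)\in\ri\Pi$.

\textup{(b)} Suppose $x^n\in H\setminus\Pi$ and $x^n\to x\in\Pi\cap(0,1)^m$. Then, along a subsequence, there are boxes $R^n\ni x^n$ shrinking to $x$, and a wall $W'$, with $a'\cdot q(R^n)\ge b'$.
\end{lem}

\begin{proof}
(a) The vector $q(R)$ is the average of $P$ over $R$ for the product of the measures $du_k$, so it is in $\Pi$ by \eqref{eq:inside}. Suppose it lies on a wall $W$. If the bound part of $a$ is nonconstant on $H_0$, then by Lemma~\ref{lem:bound} a small change in $\xi$ takes $q(R)$ out of $\Pi$, which is impossible. So we may take $a$ to vanish on the bound coordinates. Since $a\cdot P\le b$ on $R$ and its average is $b$, equality holds almost everywhere. Hence $P_k$ is almost everywhere constant on $J_k$ whenever $a_k\ne0$. From the center of $R$, a small move $-\tau a$ with $\tau>0$ then changes the score by $\tau(b-a\cdot v)\ge0$. This dominates a coherent forecast, a contradiction.

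(b) Let $y^n$ dominate $x^n$. Any limit point of $(y^n)$ scores at least as well as $x$ at every $v$, so $y^n\to x$. For large $n$, let $\xi$ be the bound part of $x^n$, and for free $k$ let $J_k$ be the interval between $x^n_k$ and $y^n_k$. If these coincide, use any interval of length at most $1/n$ containing them. This defines $R^n$.

Let $z\ne0$ be the move from $x^n$ to $y^n$. For bound $k$, strict convexity of $\varphi_k$ gives $z_k\sigma_k\ge z_kP_k(x^n_k)$, with equality only if $z_k=0$. Therefore
$$
	z\cdot(v-q(R^n))\ge z\cdot(v-\sigma)\ge0\qquad(v\in V).
$$
If $q(R^n)$ were in $\ri\Pi$, the left side would vanish for all $v$. Then $z$ would be in $L$, and so vanish on the free coordinates, and by the equality case it would also vanish on the bound ones. Hence $q(R^n)\notin\ri\Pi$, so $a'\cdot q(R^n)\ge b'$ for some wall. There are only finitely many walls.
\end{proof}

\begin{lem}\label{lem:convex}
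Every $\varphi_k$ is strictly convex.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:bound} we need only consider a free $k$. We first show that $\varphi_k$ is strictly convex or strictly concave. By connectedness some wall $W$ has $a_k\ne0$, and after a negation $a_k>0$. We claim that each point of $(0,1)$ lies in an open interval $X$ with the following property.
\begin{quote}
$(*)$ For each $s\in X$ there are a wall $W'$ and intervals $J^n\ni s$ shrinking to $s$ such that, for any compact interval $K\subset X$ to the left of $s$ and all large $n$,
$$
	a'_k\bigl(\sigma_k(J^n)-\sigma_k(J)\bigr)>0\quad\text{for all intervals }J\subseteq K.
$$
\end{quote}
To see this, take a point of $\ri W$ whose $k$th coordinate is the given point. Near it, $\Pi$ is defined in $H$ by $a\cdot x\le b$ alone. So if $X$ is short, then for each $s\in X$ there is $x\in\ri W$ with $x_k=s$, such that lowering $x_k$ within $X$ gives points of $\ri\Pi$. As $x_k$ is not constant on $W$, the function $a\cdot x$ on $H$ does not depend on $x_k$ alone. Hence there are $x^n\to x$ in $H\setminus\Pi$ with $x^n_k=s$. Take $R^n$ and $W'$ from Lemma~\ref{lem:box}(b), and let $J^n$ be the $k$th side of $R^n$. For large $n$, replacing that side by any $J\subseteq K$ gives a box $R$ in $\ri\Pi$. Then $a'\cdot q(R)<b'\le a'\cdot q(R^n)$, which is $(*)$.

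It follows that $P_k$ takes infinitely many values on every subinterval of $X$. Otherwise, shrink the subinterval until each value taken on it is taken densely, and let $c$ and $c'$ be the least and greatest of these values. Apply $(*)$ with $s$ and $K$ inside this subinterval. The slopes $\sigma_k(J)$ come arbitrarily close to both $c$ and $c'$, so $\sigma_k(J^n)$ is $c$ or $c'$ for large $n$. Then $P_k$ is constant inside $J^n$. By density $c=c'$, contradicting the strict inequality in $(*)$.

Passing to the limit in $(*)$ shows that for $s\in D_k\cap X$, the number $P_k(s)$ is an upper or a lower bound for the values of $P_k$ to its left in $X$. If no wall has a negative $k$th coefficient, it is always an upper bound, and $P_k$ is non-decreasing on $X$.

If some wall has a negative $k$th coefficient, apply the mirror image of $(*)$ to that wall, shrinking $X$ as needed. Then each $P_k(s)$ is also an upper or a lower bound for the values to its right. Choose $s$ with $P_k(s)$ strictly between two other values. It must be an upper bound on one side and a lower bound on the other. Say that it is an upper bound on the left, the other case being symmetric. Every $r\le s$ then has a strictly larger value to its right, so $P_k(r)$ is a lower bound on the right. Every $r\ge s$ has a strictly smaller value to its left, so $P_k(r)$ is an upper bound on the left. Again $P_k$ is monotone on $X$.

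Thus $P_k$ is locally monotone and constant on no interval, so $\varphi_k$ is strictly convex or strictly concave on its whole domain.

Let $I$ be the set of $k$ for which it is concave, and suppose $I\ne\varnothing$. For $k\in I$ the function $u_k$ is bounded, since otherwise concavity would make $F_k$ or $T_k$ unbounded above. So the slope $\theta_k$ of the whole interval $[0,1]$ is defined. The expected score is strictly convex in $u_k$, so it is uniquely maximized at $1$ if $p>\theta_k$ and at $0$ if $p<\theta_k$. Moreover, there is $c_k\in(0,1)$ with $P_k>\theta_k$ to the left of $c_k$ and $P_k<\theta_k$ to the right.

For $x$ with $x_k\ne c_k$ for all $k\in I$, define $\rho(x)$ by keeping the coordinates outside $I$ and, for $k\in I$, replacing $x_k$ by $1$ if $x_k<c_k$ and by $0$ if $x_k>c_k$. If such an $x$ is regular and in $\ri\Pi$, then $\rho(x)$ uniquely maximizes the expected score under $P(x)\in\Pi$. So it is undominated, and hence coherent. Regular points are dense in $\Pi$, so $\rho(x)\in\Pi$ for every $x\in\Pi$ at which $\rho$ is defined.

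Fix $v,w\in V$ and a positive $\varepsilon$ smaller than every $c_k$ and $1-c_k$. If $(v_I,x_{I^c})\in\Pi$, mix this point with $w$, giving $w$ weight $\varepsilon$, and apply $\rho$ twice. We get
$$
	\bigl(v_I,(1-\varepsilon)x_{I^c}+\varepsilon w_{I^c}\bigr)\in\Pi.
$$
Starting at $v$ and iterating gives $(v_I,w_{I^c})\in\Pi$ in the limit. By connectedness, $I$ must contain every coordinate.

Each $D_k$ now has countable complement, so there is a regular $x$ in the relative interior of a wall. By concavity, slopes of intervals shrinking to $x_k$ tend to $P_k(x_k)$. So Lemma~\ref{lem:box}(b) gives a wall $W'$ with $a'\cdot P(x)\ge b'$. For a small move $z=-\tau a'$ with $\tau>0$, concavity yields $z\cdot(v-\sigma)\ge z\cdot(v-P(x))\ge0$ for all $v$. This dominates $x$, a contradiction.
\end{proof}

So the rules have responses $f_k$, and $f(\Pi)=\Pi$ by Lemma~\ref{lem:response}. Each $D_k$ has countable complement, and $P_k$ is continuous and strictly increasing on $D_k$. In particular, almost every point of each wall is regular. We record two consequences.
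\begin{enumerate}
\item[(i)] If $x\in\ri\Pi$ is regular, then $P(x)$ lies on no wall. For if it lay on $W'$, a small change in a free coordinate or in the bound part of $x$ would increase $a'\cdot P(x)$, contrary to \eqref{eq:inside}.
\item[(ii)] If $x\in\ri W$ is regular, then $P(x)$ lies on a wall. For any such wall $W'$ and any free $l$, we have $a'_l=0$ if and only if $a_l=0$.
\end{enumerate}
For (ii), note that $P(x)\in\Pi$ by continuity, and Lemma~\ref{lem:box}(b) puts it on a wall. If $a_l=0$, then $x_l$ can move in both directions within $W$ while $P(x)$ stays in $\Pi$, so $a'_l=0$. If $a_l\ne0$, then moving $x_l$ alone takes $x$ into $\ri\Pi$, so $a_l'\ne0$ by (i).

\begin{lem}\label{lem:affine}
\textup{(a)} If $x_j\le x_k$ is the inequality of a wall, then $f_j=f_k$.

\textup{(b)} If the agenda is not an entailment agenda, then every $P_k$ is defined and affine on all of $(0,1)$.
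\end{lem}

\begin{proof}
(a) On the wall, $x_j=x_k$ takes every value in $[0,1]$. So $f(\Pi)\subseteq\Pi$ gives $f_j\le f_k$. Suppose $f_j(p)<s<f_k(p)$. Since $f(\Pi)=\Pi$, some $q\in\Pi$ has $f_j(q_j)=f_k(q_k)=s$. Then $q_j>p>q_k$, which is impossible.

(b) Let $W$ be a non-simple wall, and let $I$ be the set of free $k$ with $a_k\ne0$. We show that $P_k$ is affine for each $k\in I$. Call $s$ \emph{good} for $k$ if $P_k$ agrees near $s$ with an affine function. By convexity, $D_k$ then contains a neighborhood of $s$.

First, the good points are dense. Take any nonempty open subset of $\ri W$. By (ii), there is a wall $W'$ such that the regular points sent by $P$ into $W'$ are dense in a smaller open set $O$. By continuity, $a'\cdot P(x)=b'$ at all regular $x\in O$, and $a'_k\ne0$ for $k\in I$. If the bound part of $a$ is nonconstant on $H_0$, vary $x_k$ and compensate along a fixed line in $H_0$ so as to stay in $O$. Lemma~\ref{lem:bound} then shows that $P_k$ is affine on an interval. Otherwise $W$ has an equation involving only the coordinates in $I$. Then $|I|\ge3$, since $W$ is non-simple, and Pexider's equation gives the same conclusion. As the open subset was arbitrary, the good points for each $k\in I$ form a dense open subset of $(0,1)$.

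Now fix $k\in I$ and any $s\in(0,1)$. Since $W$ is non-simple, no other coordinate is constant on $\{x\in\ri W:x_k=s\}$. So we can choose $x$ in this set with $x_j$ good for all $j\in I\setminus\{k\}$, and with $x_l\in D_l$ for all $l\ne k$. Let $Z$ be the space of directions of $H$ that vanish at $k$ and at all free coordinates outside $I$. The functional $a$ is nonzero on $Z$, as $x_k$ is not constant on $W$. Adding a small $d\in Z$ to $x$ changes the values $P_l(x_l)$, for $l\ne k$, by $Md$, where $M$ is a fixed linear automorphism of $Z$.

Let $r\in D_k$ be close to $s$, and let $e_k$ be the $k$th unit vector. The points
$$
	x+(r-s)e_k+d,\qquad d\in Z\text{ small},\quad a\cdot d=-a_k(r-s),
$$
are regular points of $\ri W$. Their images under $P$ depend affinely on $d$ and are covered by finitely many walls, so they all lie on one wall $W'$. Hence $a'\cdot Md=\kappa\,a\cdot d$ for all $d\in Z$ and some constant $\kappa$, which is positive by (i). By (ii), $a'$ vanishes at the free coordinates outside $I$. These facts determine $a'$, up to a positive factor, on all directions of $H$ with $d_k=0$. By Lemma~\ref{lem:polytope}(a), the wall $W'$ does not depend on $r$. Its equation says that $a'_kP_k(r)-\kappa a_kr$ is constant, and $a'_k\ne0$. So every $s$ is good, and $P_k$ is affine.

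Finally, let $N$ be the set of $k$ for which $P_k$ is not affine. These coordinates are free, and we have shown that they occur in the inequality of no non-simple wall. By (a), applied after suitable negations, the two coordinates in the inequality \eqref{eq:simple} of a simple wall are both in $N$ or both outside it. So $\Pi$ is a product over $N$ and its complement. If $N\ne\varnothing$, connectedness forces $N$ to contain every coordinate. Then $H=\R^m$ and all walls have the form \eqref{eq:simple}, so Lemma~\ref{lem:polytope}(b) makes the agenda an entailment agenda.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that \eqref{eq:formula} holds for all $k$ exactly when the rules have responses with $f=E_{\pi,t}$. Put $Q(s)=\pi_k+(s-\pi_k)/t$, so that $Q(s)/(1-Q(s))=(s+\alpha_k)/(1-s+\beta_k)$. Integration by parts shows that \eqref{eq:formula} is equivalent to the identity of measures
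$$
	dF_k=-\frac{Q}{1-Q}\,dT_k
$$
on $(0,1)$, or $dF_k=-Q\,du_k$. This says that $\varphi_k'(u_k(s))=Q(s)$ for all $s$. In that case $\varphi_k$ is strictly convex, and the response is $Q^{-1}$ truncated to $[0,1]$. Conversely, if this is the response, then $Q(s)$ is a subgradient of $\varphi_k$ at each $u_k(s)$, and by continuity it is the derivative. In terms of responses, the condition in (b) is plainly unaffected by negating events.

For sufficiency in (b), we have $E_{\pi,t}(\Pi)\subseteq\Pi$ by hypothesis, and each $x\in\Pi$ is the image of $\pi+(x-\pi)/t\in\Pi$. So Lemma~\ref{lem:response} applies.

In (a), $\Pi$ is the set of solutions in $[0,1]^m$ of the listed inequalities $x_j\le x_k$. Indeed, any solution is the average over $s\in(0,1)$ of the patterns $(1_{\{x_k>s\}})_k$. A common response $g$ preserves these inequalities, and so does its right inverse $s\mapsto\min g^{-1}(s)$. Hence $f(\Pi)=\Pi$, and Lemma~\ref{lem:response} applies again. That lemma also gives the strict domination in both cases.

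For necessity, suppose that $S$ vindicates coherence, and assume first that the agenda is reduced. In case (a), the listed inequalities have no cycles, so $H=\R^m$, and each wall is given by one of them. By connectedness, the walls link all the coordinates together. Lemmas~\ref{lem:convex} and~\ref{lem:affine}(a) show that the responses exist and are equal.

In case (b), Lemmas~\ref{lem:convex} and~\ref{lem:affine}(b) give $P(x)=\Lambda x+\mu$ with $\Lambda$ a positive diagonal matrix. This is an affine bijection of $H$ that maps $\Pi$ into itself. By (ii) it maps each wall into a wall, so it permutes the affine hulls of the walls, and some power $P^n$ preserves each hull. Therefore $\Lambda^n$ preserves $L$, and also preserves $L+\R a$ for each wall $W$.

Let $I$ be the set of coordinates at which $\Lambda$ takes one particular diagonal value. The projection onto these coordinates is a polynomial in $\Lambda^n$, so it preserves the same spaces. Thus $H$ is a product over $I$ and $I^c$. Also, for each wall, both parts $a_I$ and $a_{I^c}$ lie in $L+\R a$, and one of them is not in $L$. So the wall has an inequality involving only $I$ or only $I^c$. By connectedness $I^c=\varnothing$, and $\Lambda$ is a scalar $\lambda$.

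Since $P$ maps the compact convex set $\Pi$ into itself, $\lambda\le1$ and $P$ has a fixed point $\pi\in\Pi$. With $t=1/\lambda$ we get $f=E_{\pi,t}$, and $f(\Pi)=\Pi$. If $t>1$, then for any $t'\ge1$ choose $n$ with $t^n\ge t'$. For $x\in\Pi$,
$$
	E_{\pi,t'}(x)=f^n\bigl(\pi+t't^{-n}(x-\pi)\bigr)\in\Pi,
$$
so $\pi$ is a pivot.

It remains to allow equal or complementary events. Negate events so that no two are complementary; in case (a) this already holds, since $0\in V$. Merge each class of equal events into one event, scored by the sum of their rules. The merged agenda is reduced and connected, has at least two events, and falls under the same case as the original. The merged rule vindicates coherence. So it is enough to show that each rule in a class has the same response $g$ as their sum.

Fix a member $k$ of a class with more than one member, and distinct $r,s\in(0,1)$. Give credence $r$ to $k$ and $s$ to the other members. The resulting total of the $u_j$ over the class is also obtained by giving every member some common credence $s'$ between $r$ and $s$. The scores of these two assignments then differ by the same amount whether or not the event occurs. The common credence $s'$ must score strictly better, since it is part of a coherent forecast with finite scores.

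If $g(p)=s$, the common credence $s$ is in turn at least as good as $s'$ in expectation under $p$. Cancelling the other members, we see that for the $k$th rule $s$ is strictly better than $r$ in expectation under $p$. As $g$ is onto, $\varphi_k$ has a strictly supporting line at every point, so it is strictly convex. Its response agrees with $g$ wherever $0<g<1$, and hence everywhere by monotonicity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:doubling}]
If $V=V_1\times V_2$, then $S$ vindicates coherence exactly when both its parts do. Suppose the parts do. An incoherent forecast is dominated by correcting each incoherent part. If $x$ is coherent and $y\ne x$, choose in each part where they differ a pattern at which $y$ is strictly worse, and in any other part a pattern with finite score. At the combined pattern $y$ is strictly worse.

Conversely, suppose $S$ vindicates coherence, and fix a coherent $x^2$ with finite scores. If $y^1$ dominated a coherent $x^1$, then $(y^1,x^2)$ would dominate $(x^1,x^2)$. The same holds for the other part. If $x^1$ is incoherent, some coherent $(y^1,y^2)$ dominates $(x^1,x^2)$. At some pattern $y^2$ is no better than $x^2$, so $y^1$ dominates $x^1$.

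We may therefore assume that the agenda is connected. If it is doubling, make the required negations and use \eqref{eq:example} for each event. Its response is $\min(2p,1)$. This maps $\Pi$ onto $\Pi$, because $x/2\in\Pi$ whenever $x\in\Pi$. So Lemma~\ref{lem:response} applies.

Suppose it is not doubling. Agendas with $|V|=2$ are entailment agendas, and entailment agendas are doubling, so Theorem~\ref{thm:main}(b) applies. We need only show that there is no pivot. If $\pi$ is one, let $v$ have positive weight in a representation of $\pi$ as a mixture of patterns. Then $\pi'=\pi+\delta(\pi-v)\in\Pi$ for some $\delta>0$. For $x\in\Pi$,
$$
	2x-v=\pi+2(x-\pi)+\delta^{-1}(\pi'-\pi)=\pi+t(y-\pi),
$$
where $t=2+\delta^{-1}$ and $y$ is a mixture of $x$ and $\pi'$. So $E_{v,2}(x)=E_{\pi,t}(y)\in\Pi$. Negating the events true at $v$ shows that the agenda is doubling, a contradiction.
\end{proof}

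For logically independent $A$ and $B$, coherence on $A,B,A\cup B$ means $\max(x_1,x_2)\le x_3\le x_1+x_2$. Capped doubling preserves this, which verifies the opening example.

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Suppose the agenda is doubling, and let $v$ be the pattern that becomes $0$ after the negations. Two of the three exclusive events are false at $v$, so they are not negated. Take a coherent forecast that is positive on both. Repeated doubling gives both credence $1$, which is incoherent. Now use Corollary~\ref{cor:doubling}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:same}]
The improper rule $T(x)=-(\frac32-x)^2$, $F(x)=-(x+\frac12)^2$ has a response and is unchanged by negation. So it vindicates coherence on any entailment agenda, by the sufficiency argument for Theorem~\ref{thm:main}(a), which did not use $|V|\ge3$.

Suppose a common improper rule vindicates coherence on an agenda that is not an entailment agenda. Theorem~\ref{thm:main}(b) gives $t>1$ and a pivot $\pi$ whose coordinates are all equal. As the agenda contains complementary events, they equal $\frac12$. Applying $E_{\pi,3}$ to the average of three patterns shows that $V$ is closed under coordinatewise majority. A subset of $\{0,1\}^m$ closed under majority is defined by forbidding values of pairs of coordinates~\cite{BP}. Lemma~\ref{lem:polytope}(b) now gives a contradiction.
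\end{proof}

\end{document}
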